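# Lower Bounds on Group Size in Differentially Private Contrastive Learning via Hidden Hard Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-level clipping trains contrastive models under differential privacy (DP) by clipping one gradient per group of records and adding Gaussian noise to the sum. Smaller groups give more clipped contributions per batch, but show each anchor fewer negatives. One might hope that a better loss, augmented views, or privately learned prototypes could replace the missing negatives.

We prove that in the worst case they cannot. Consider retrieval among $M$ candidates, and adaptive procedures that release noisy sums of arbitrary clipped vectors over data-independent groups. Fix polynomial bounds on the numbers of records and released coordinates per round. Fix polylogarithmic bounds on the uses of each record and on the inverse noise multiplier. We construct a one-parameter two-tower model that one step of DP-GCL, with groups of size about $M$, trains to 98% top-1 accuracy. Every such procedure with groups smaller than $M/\operatorname{polylog}M$ ends at accuracy at most 2%, with probability at least 0.49, on one of our distributions. A second construction gives a separation against arbitrary output scoring functions.

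The first bound is tight up to its polylogarithmic factor. Groups of size $M/\log M$ and polynomially many records suffice to estimate the accuracy of any given encoder to within 0.05.

## 1. Introduction

A contrastive encoder is often evaluated by retrieval: the partner of an anchor must score higher than every other item in a gallery of $M$ candidates. Without privacy, training need not place $M$ records in one batch. Queues [1] and per-record running averages [2] carry information about negatives from one step to the next.

Li et al. [3] make contrastive training private with DP-GCL. It compares records only within disjoint groups and clips each group's gradient. With batch size $B$ and group size $S$, their convergence bound has a noise term that improves with $K=B/S$ and a residual proportional to $1/\sqrt S$ [3, Theorem 3.3]. They also add augmented views to offset the shortage of negatives.

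That analysis concerns one loss, so it leaves room for a much better method within the same framework. A learner could spend some rounds learning private prototypes or synthetic negatives, and then compare each anchor against them. If this always worked, groups could shrink to single records, and DP-SGD [4] would match DP-GCL with polynomial overhead.

We rule this out. In our examples, whether a candidate is a hard negative for an anchor is a secret shared between the two records. A cosine similarity can detect it when they meet. Noisy summaries of small groups cannot transport it elsewhere.

**Contributions.** The lower bounds are worst-case statements for data-independent groups and independent Gaussian noise. Let $N$ be the number of records, $d$ the dimension of each release, $E$ the number of uses of a record, and $\sigma$ the noise multiplier. Each task depends on a parameter $r\ge\log_2M$.

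- We give a one-parameter task that DP-GCL solves with $O((1+\sigma)M)$ records for $\sigma\le M$. Any procedure with $NdM\le 2^r$ and $E/\sigma^2\le r$ needs $SE=\Omega(M/r^4)$, whatever losses or auxiliary models it uses (Theorem 4.1).
- We give a second task on which DP-GCL reaches accuracy 0.99. Procedures below the same threshold cannot guarantee expected accuracy above $2/r$ with any scoring function (Theorem 4.2).
- For singleton groups, we extend both bounds to many epochs of secret Poisson sampling under a Rényi privacy budget (Theorem 4.3).
- We show that a logarithmic saving in group size is possible on the first task (Theorem 4.4).

## 2. Background

### 2.1 DP Contrastive Learning

A record is a pair $z=(x,x^+)$, and records are drawn independently from a distribution $P$. A two-tower model assigns the logit
$$f_\theta(x,x'^+)=\cos\big(\mathcal E_\theta(x),\mathcal E^+_\theta(x'^+)\big)/\tau .$$
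The *accuracy* of a scoring function $f$ is
$$\operatorname{acc}_P(f)=\Pr\big[f(x_1,x_1^+)>f(x_1,x_l^+)\text{ for all }2\le l\le M\big].$$

The InfoNCE loss of a group $G$ is
$$\mathcal L_G=\sum_{l\in G}\Big(\log\sum_{l'\in G}e^{f_\theta(x_l,x_{l'}^+)}-f_\theta(x_l,x_l^+)\Big).$$
A step of DP-GCL assigns each sampled record to one of $K$ groups uniformly at random and computes
$$\widetilde g=\frac1K\Big(\sum_G\operatorname{Clip}_C(\nabla\mathcal L_G)+\mathcal N(0,4C^2\sigma^2\mathbb I)\Big),\qquad \theta\leftarrow\theta-\lambda\widetilde g .$$
The clipped sum has sensitivity at most $2C$ [3, Theorem 3.2]. We run DP-GCL for one step from $\theta=0$, with sampling rate one and no augmentation. This is a Gaussian mechanism with noise multiplier $\sigma$.

### 2.2 Group-Clipped Procedures

**Definition 2.1.** A *group-clipped procedure* chooses a schedule independently of the data. In round $t\le T$, the schedule specifies a collection $\mathcal G_t$ of disjoint subsets of $[N]$, each of size at most $S$. Every record appears in at most $E$ rounds. The procedure releases
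$$y_t=\sum_{G\in\mathcal G_t}h_{t,G}(z_G;y_1,\dots,y_{t-1})+2\sigma g_t. \tag{1}$$
Here the $g_t$ are independent standard Gaussian vectors, and each $h_{t,G}$ is an arbitrary measurable map into the unit ball of $\mathbb R^d$. The output is any function of the transcript $y=(y_1,\dots,y_T)$. The schedule and all maps may use coins independent of the data.

After division by $C$, and conditionally on its schedule, DP-GCL has this form, with or without augmented views. So does DP-SGD with any per-record loss. The maps may use any prototypes, synthetic data, or networks computed from earlier releases. Computation is unrestricted.

Throughout, $c_0>0$ is a small absolute constant, $M$ is sufficiently large, and $r$ is any integer with
$$\log_2M\le r\le(c_0M)^{1/4}.$$
We call a procedure *$r$-limited* if
$$SE\le c_0M/r^4,\qquad E/\sigma^2\le r,\qquad NdM\le2^r. \tag{2}$$
We write $P\phi$ for the mean of $\phi$ under $P$, and TV for total variation distance.

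## 3. Methodology

### 3.1 Motivation

The construction must meet three challenges.

**C.1: Preventing pooling across groups.** It is not enough that small groups rarely contain hard negatives. The learner might describe the negatives in one round and test anchors against that description in the next.

**C.2: Keeping the signal visible to InfoNCE.** The hidden relation must be detectable by a two-tower model of modest dimension and inverse temperature.

**C.3: Handling reused records.** The noise in (1) can be far below the sampling error, and different rounds share records. Thus (1) cannot simply be treated as an oracle for population means.

### 3.2 Hidden Hard Negatives

Set
$$Q=900r^2,\quad \nu=16r^4,\quad n=2Q+2\nu,\quad m=\lceil200Q\sqrt n\rceil,\quad J=\lfloor M/m\rfloor .$$
Since $m=\Theta(r^4)$, we can choose $c_0$ so that $J\ge M/(2m)$ and (2) implies $SE\le J/16$.

Each anchor has a hidden string that says which types of candidate can be confused with its partner. We use a known form of the dual polynomial for OR [5, 6, 7].

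**Lemma 3.1.** There are laws $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^Q$ with the same marginal on every set of at most $r$ coordinates. The zero string has probability at least 0.99 under $\mathcal D_0$ and probability zero under $\mathcal D_1$.

**The data.** There are $J$ *topics* and $2Q$ *types*. Type $j$ has *side* $\chi(j)=1$ if $j\le Q$, and $\chi(j)=-1$ otherwise. A distribution is specified by a sign $b\in\{\pm1\}$ and a *key* $A_i\in GL_n(\mathbb F_2)$ for each topic. A record is generated as follows.

1. Draw a topic $i$, a tag $a\in[n^2]$, a type $j$, and masks $\alpha,\beta\in\mathbb F_2^\nu$, uniformly and independently.
2. Draw $c\in\mathbb F_2^{2Q}$. Its half on side $b$ has law $\mathcal D_0$. Its other half is independent and has law $\mathcal D_1$.
3. Put $u=A_i(c,\alpha,0)$ and $w=A_i^{-\top}(e_j,0,\beta)$.
4. Output $x=(i,a,u)$ and $x^+=(i,a,j,w)$.

For an anchor and a candidate of the same topic,
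$$\langle u,w'\rangle=c_{j'}\pmod 2. \tag{3}$$
The next lemma addresses C.1. A fixed test on few records learns almost nothing about either the sign or the key.

**Lemma 3.2 (Hiding).** Consider $p\le r$ records of one topic, with fixed types and possibly different signs. Let $P_A$ be the law of their vectors $(u_l,w_l)_{l\le p}$ under key $A$. There is a law $P_0$, independent of the signs, such that for uniform $A$ and every $\phi$ with values in $[-1,1]$,
$$\mathbb E_A(P_A\phi-P_0\phi)^2\le2^{O(r^2)-\nu}.$$

**The model.** Let $u\cdot w$ denote the integer inner product of two 0/1 vectors. For $u\ne0$, let $\kappa(u)$ be a most likely value of $u\cdot w$ when $w$ is uniform subject to $u\cdot w$ being odd. Set $\kappa(0)=1$ and $\Lambda=2\ln M$. Define
$$f_\theta(x,x'^+)=-\Lambda\operatorname{Ham}(i,i')+\mathbf 1[a\ne a']\Big(\chi(j')\tanh\theta-\Lambda\big(u\cdot w'-\kappa(u)\big)^2\Big), \tag{4}$$
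where Ham is the Hamming distance between the binary names of the topics.

A candidate is *hard* for $x$ if $i'=i$, $a'\ne a$, and $u\cdot w'=\kappa(u)$. The positive has logit zero, and a hard candidate has logit $\chi(j')\tanh\theta$. By (3), hardness requires $c_{j'}=1$. For C.2, we need a partial converse.

**Lemma 3.3 (Visibility).** Call a key *typical* if, for every $(c,j)$ with $c_j=1$, at least 99% of masks $\alpha$ satisfy
$$\Pr_\beta[u\cdot w=\kappa(u)]\ge\frac1{8\sqrt n}.$$
A uniform key is typical with probability at least $1-2^{-r^4}$.

The model therefore never has to compute a parity. It detects one odd value of the overlap, at a cost of $O(\sqrt n)$ in the frequency of hard negatives.

### 3.3 From Fixed Tests to Adaptive Training

The next lemma addresses C.3.

**Lemma 3.4 (Simulation).** Fix the schedule and coins of an $r$-limited procedure. Let $I_1,I_2,\dots$ be disjoint sets of at most $r$ records, called *cells*, such that no group meets two cells. Fix all other records.

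Suppose that, given a random secret $\omega$, the cells are independent with laws $P_{I,\omega}$. Suppose also that there are laws $P_I$ with
$$\mathbb E_\omega(P_{I,\omega}\phi-P_I\phi)^2\le2^{-15r^4}\qquad\text{whenever }|\phi|\le1. \tag{5}$$
Let $\mathcal Y_\omega$ be the law of the transcript given $\omega$. Let $\mathcal Y$ be its law when the cells are independent with laws $P_I$. Then
$$\mathbb E_\omega\operatorname{TV}(\mathcal Y_\omega,\mathcal Y)\le2^{2r-r^3}.$$

Because of the noise, a cell's likelihood ratio is close to a low-degree polynomial in its clipped contributions. There are few such monomials, and (5) controls each of them. All proofs are in Appendix A.

## 4. Main Results

### 4.1 Training a Given Model

**Theorem 4.1.** The logit (4) is realized by a two-tower model whose embedding dimension and inverse temperature are polynomial in $r$. Let $\mathcal P$ consist of the distributions of Section 3.2 whose keys are all typical.

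(a) For every $P\in\mathcal P$, the accuracy of $f_\theta$ is at least 0.98 if $b\theta>0$, and at most 0.02 otherwise.

(b) For every $P\in\mathcal P$ and $\sigma\le M$, one step of DP-GCL with expected group size $M$ and $O((1+\sigma)M)$ records gives $b\theta>0$ with probability at least 0.99.

(c) For every $r$-limited procedure, there is a $P\in\mathcal P$ on which its output satisfies $b\hat\theta\le0$ with probability at least 0.49.

For constant $E$ and $\sigma$, and polynomial bounds on $N$ and $d$, take $r=\Theta(\log M)$. Groups of size $\Omega(M/\log^4M)$ are then necessary.

At the other end, take $r=\Theta(M^{1/4})$, again with constant $E$ and $\sigma$. Groups of constant size then require $Nd\ge\exp(\Omega(M^{1/4}))$, while DP-GCL uses $O(M)$ records and one coordinate.

### 4.2 Arbitrary Output Models

Theorem 4.1 permits arbitrary auxiliary models, but its output must be a parameter of (4). A different output model could simply match the tags. The next theorem removes this restriction.

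**Theorem 4.2.** There are a family $\mathcal P'$ and a two-tower model with at most $M$ parameters, whose embedding dimension and inverse temperature are polynomial in $r$, with the following properties.

(a) For every $P\in\mathcal P'$ and $\sigma\le M$, one step of DP-GCL with expected group size $M$ and $M^4$ records reaches accuracy at least 0.99 with probability at least 0.99.

(b) For every $r$-limited procedure that outputs an arbitrary scoring function $\hat f$, some $P\in\mathcal P'$ satisfies $\mathbb E\operatorname{acc}_P(\hat f)\le2/r$.

Here the positives are identified by parities of a secret vector. The hard negatives reveal that vector to large groups, one coordinate per anchor.

### 4.3 DP-SGD with Amplification

Condition (2) gives no credit for secret subsampling. For singleton groups we can allow it.

**Theorem 4.3.** Suppose that all groups are singletons, and that each record enters each of $T$ rounds independently with probability $q$. Suppose that the maps $h$ and the output do not see the sampling coins. Then Theorems 4.1(c) and 4.2(b) hold with (2) replaced by
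$$Tq^2(e^{1/\sigma^2}-1)\le r^3,\qquad\sigma\ge1/r,\qquad NdT\le2^r.$$

The first expression is the usual upper bound on the order-two Rényi cost of the sampled Gaussian mechanism with multiplier $\sigma$.

### 4.4 A Logarithmic Saving

**Theorem 4.4.** Let $20\sqrt M\le S\le M$. For any given scoring function, a one-round group-clipped procedure with $d=1$, groups of size at most $S$, and
$$N=S(1+\sigma)e^{O(M/S)}$$
estimates its accuracy to within 0.05, with probability at least 0.99, under every $P$.

Applied to $f_1$, this identifies $b$ in Theorem 4.1. For constant $E$ and $\sigma$ and a sufficiently large polynomial budget, the worst-case group size for distinguishing accuracy 0.98 from 0.02 therefore lies between $\Omega(M/\log^4M)$ and $O(M/\log M)$.

## 5. Discussion and Limitations

**Worst-case scope.** The distributions are engineered and the constants are large. The results exclude a general guarantee for small groups. They do not contradict the good benchmark performance of small groups reported in [3].

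**The role of noise.** At $\sigma=0$, a singleton can encode its entire record in one real number. The obstruction thus comes from combining small groups with privacy noise.

**Data-dependent grouping.** Topics are visible in our data, so grouping by topic would bring hard negatives together. The theorems do not cover such grouping, correlated noise, or pairwise clipping across a large batch.

**Remaining gaps.** The exponent of $\log M$ lies between one and four. For groups larger than one, we do not treat schedules that violate (2) and rely on amplification to remain private.

## 6. Related Work

### 6.1 Private Contrastive Learning

Kong et al. [8] clip pairwise logit gradients, while Li et al. [3] clip group gradients. FaceDiP [9] applies group clipping to hashed identities. ViP [10] instead adopts a per-record objective so that DP-SGD applies. These works design particular methods. Our bounds hold for all objectives within Definition 2.1. Steinke and Steinke [11] prove trade-offs between subset size and the number of evaluations of a black-box statistic. Our learner knows the model and may evaluate any function on its groups.

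### 6.2 Restricted Access to Samples

The closest earlier result is due to Feldman and Ghazi [12]. They separate $k$-wise from $(k+1)$-wise statistical queries, using a linear-algebraic problem and an oracle for population means. Kasiviswanathan et al. [13] relate local privacy to statistical queries. Cheu and Ullman [14] prove exponential bounds for pan-private and shuffle-private learning by replacing records one at a time. Abbe et al. [15] simulate gradient descent by statistical queries when the gradient precision is coarser than the sampling error.

Our separation adds two features. The successful algorithm is an ordinary InfoNCE step on a two-tower model. The lower bound allows records to be regrouped and reused with noise below the sampling error. We know of no earlier bound with both features.

### 6.3 Proof Techniques

Lemma 3.1 is the construction of Špalek [5] and Bun and Thaler [6], read as secret sharing following Bogdanov et al. [7]. Hiding bits in inner products of random subspaces comes from leakage-resilient cryptography [16, 17]. Lemma 3.4 combines record-by-record replacement with a low-degree likelihood expansion, in the spirit of [14, 18]. Theorem 4.4 uses the Chebyshev approximation of powers in [19]. Its logarithmic saving parallels the one for predicting unseen species [20].

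## 7. Conclusion

With data-independent groups and the resource limits (2), no change of loss or auxiliary model removes the need for in-group negatives. On our tasks, group size times the number of uses of a record must be within a factor $O(r^4)$ of the gallery size. For polynomial resources and constant $E$ and $\sigma$, DP-GCL solves these tasks with a group size that is optimal up to a polylogarithmic factor.

## Appendix A. Proofs

All $o(1)$ terms are as $M\to\infty$, which forces $r\to\infty$.

### A.1 The Construction

**Proof of Lemma 3.1.** Take the $r+2$ nodes $0$, $1$, and $900i^2$ for $1\le i\le r$. The divided-difference weights $\rho_v=1/\prod_{v'\ne v}(v-v')$ annihilate all polynomials of degree at most $r$. Their positive and negative parts therefore normalize to two laws with disjoint supports and equal first $r$ moments.

For $1\le i\le r$,
$$\prod_{0\le j\le r,\ j\ne i}|i^2-j^2|=\frac{(r+i)!\,(r-i)!}2\ge\frac{r!^2}2 .$$
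Since $|\rho_0|=1/(900^r\,r!^2)$, we get $|\rho_{900i^2}|\le2|\rho_0|/(900i^2-1)$. These bounds sum to less than $0.004|\rho_0|$. Also, $\rho_1$ and $\rho_0$ have opposite signs. Hence one law has mass at least 0.99 at zero, and the other has none.

Draw a Hamming weight from the respective law, and then a uniform string of that weight. The probability that $k\le r$ given coordinates are all one is a polynomial of degree $k$ in the weight. These probabilities determine the marginals. ∎

**An orbit fact.** The action $(U,W)\mapsto(AU,A^{-\top}W)$ is transitive on pairs of full-column-rank matrices of given sizes with a given product $U^\top W=\Gamma$.

To see this, move $U$ to $\binom I0$, so that $W=\binom\Gamma{W_2}$. The stabilizer of $U$ acts by $W_2\mapsto Y\Gamma+Y'W_2$, with $Y$ arbitrary and $Y'$ invertible. Full rank means that $W_2$ is injective on $\ker\Gamma$. Given another such $W_2'$, choose $Y'$ with $Y'W_2=W_2'$ on $\ker\Gamma$. Then $W_2'-Y'W_2$ has the form $Y\Gamma$.

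**Proof of Lemma 3.2.** Write $\varepsilon$ for any quantity of absolute value at most $2^{O(r^2)-\nu}$. Let $Z=(U,W)$ collect the vectors as columns. First fix the strings $c_1,\dots,c_p$, and hence $\Gamma=U^\top W$. Write $P_{A,c}$ for the resulting law.

Let $\mu_\Gamma$ be uniform on the full-rank solutions of $U^\top W=\Gamma$. Define
$$\bar\mu_\Gamma\phi=2^{p^2}\,\mathbb E_{Z\text{ uniform}}\big[\phi(Z)\mathbf 1[U^\top W=\Gamma]\big].$$
For full-rank $U$, the constraint has probability exactly $2^{-p^2}$. Rank-deficient pairs have $\bar\mu_\Gamma$-mass at most $2^{p^2+p+1-n}$. Thus $\bar\mu_\Gamma\phi=\mu_\Gamma\phi+\varepsilon$.

The masks make both $U$ and $W$ full rank except with probability at most $2^{p+1-\nu}$. The orbit fact now gives
$$\mathbb E_AP_{A,c}\phi=\bar\mu_\Gamma\phi+\varepsilon. \tag{6}$$

Apply the same identity to $2p$ records, obtained by repeating the strings and types with fresh masks. Put $\psi(Z)=\phi(Z)\mathbf 1[U^\top W=\Gamma]$. Expanding the constraints $U^\top W'=\Gamma$ and $U'^\top W=\Gamma$ in characters gives
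$$\mathbb E_A(P_{A,c}\phi)^2=\varepsilon+2^{2p^2}\sum_{F,F'\in\mathbb F_2^{p\times p}}\pm\,\mathbb E\Big[\psi(Z)\psi(Z')(-1)^{\langle F,U^\top W'\rangle+\langle F',U'^\top W\rangle}\Big],$$
with $Z,Z'$ independent and uniform.

The term $F=F'=0$ contributes $(\bar\mu_\Gamma\phi)^2$. In every other term, the exponent is a bilinear form in $(Z,Z')$ of rank at least $n$. Its expectation is then at most $2^{-n/2}$ in absolute value, by orthogonality of the Hadamard matrix (Lindsey's lemma). These terms total at most $2^{4p^2-n/2}=\varepsilon$. Together with (6), this yields
$$\mathbb E_A(P_{A,c}\phi-\mu_\Gamma\phi)^2=\varepsilon .$$

Finally, set $P_0=\mathbb E_c\,\mu_\Gamma$ and apply Jensen's inequality. The rows of $\Gamma$ are independent, and each reads at most $r$ coordinates of one string. By Lemma 3.1, $P_0$ does not depend on the signs. ∎

**Proof of Lemma 3.3.** Fix $u\ne0$. For uniform $w$, the overlap $u\cdot w$ has variance at most $n/4$ and is odd with probability $1/2$. Conditionally on being odd, it therefore lies within $\sqrt n$ of its unconditional mean with probability at least $1/2$. That interval contains at most $2\sqrt n$ odd integers. So $\kappa(u)$ has conditional probability at least $1/(4\sqrt n)$.

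Now fix $(c,j,\alpha)$ with $c_j=1$, let $A$ be uniform, and condition on $u$. By the orbit fact, two distinct masks $\beta$ give a uniform pair of distinct points in $\{w:\langle u,w\rangle=1\}$. Hence $\Pr_\beta[u\cdot w=\kappa(u)]$ has mean at least $1/(4\sqrt n)$ and variance at most $2^{-\nu}$. It is below $1/(8\sqrt n)$ with probability at most $64n2^{-\nu}$.

Markov's inequality over $\alpha$ and a union bound over $(c,j)$ bound the failure probability by $2^{2Q}\cdot2Q\cdot6400n2^{-\nu}\le2^{-r^4}$. ∎

### A.2 The Simulation Lemma

**Proof of Lemma 3.4.** Set $k=2r^3$ and $\eta=2^{-5r^4}$. The *variables* of a cell $I$ are the coordinates of the vectors $h_{t,G}$ with $G$ meeting $I$. There are at most $rEd\le r2^r$ of them. For a fixed transcript, each is a function of $z_I$ alone, with values in $[-1,1]$.

*Revealing transcripts.* Call $y$ *revealing for $\omega$* if some monomial $\phi$ of degree at most $k$ in one cell's variables has $|P_{I,\omega}\phi-P_I\phi|>\eta$. There are at most $2^r\cdot2^{2rk}=2^{r+4r^4}$ monomials in total. The law $\mathcal Y$ does not depend on $\omega$, so (5) gives
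$$\mathbb E_\omega\,\mathcal Y(\text{revealing for }\omega)\le2^{r+4r^4}\eta^{-2}2^{-15r^4}=2^{r-r^4}. \tag{7}$$

*Expanding one cell.* Fix $\omega$, a cell $I$, and the records in all other cells. Let $\mathbb E_\circ$ refer to the run in which groups meeting $I$ are omitted from (1). The noise vectors $g_t$ of this run are functions of $y$ and do not involve $z_I$.

Let $n_t\le r$ be the number of groups meeting $I$ in round $t$, so that $\sum_tn_t\le rE$. Put $H_t=(2\sigma)^{-1}\sum_{G\cap I\ne\emptyset}h_{t,G}$. For complex $\zeta$, define
$$L_\zeta(z_I)=\prod_t\exp\Big(\zeta\langle g_t,H_t\rangle-\frac{\zeta^2}2\|H_t\|^2\Big)=\sum_{j\ge0}a_j(z_I)\,\zeta^j. \tag{8}$$
The likelihood ratio of the run containing $z_I$ with respect to the omitted run is $L_1(z_I)$.

For fixed $z_I$, the vector $H_t$ is determined by earlier rounds. At $|\zeta|=2$, the conditional mean squared modulus of the $t$-th factor is
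$$e^{4\|H_t\|^2}\le e^{n_t^2/\sigma^2}.$$
Hence $\mathbb E_\circ|L_\zeta|^2\le e^{r^2E/\sigma^2}\le e^{r^3}$. Cauchy's formula gives $\mathbb E_\circ|a_j|\le2^{-j}e^{r^3/2}$, and so
$$\mathbb E_\circ\Big|\sum_{j>k}a_j(z_I)\Big|\le2^{-k}e^{r^3/2}. \tag{9}$$

Each $a_j$ is a polynomial of degree $j$ in the variables, with coefficients that depend only on the $g_t$. Let $\|a_j\|_1$ be the sum of their absolute values, and put
$$R=1+\frac1{2\sigma}\sum_tn_t\|g_t\|_1+\frac d{8\sigma^2}\sum_tn_t^2 .$$
Taking absolute values of the coefficients in (8) at $\zeta=1/R$ shows that $\sum_j\|a_j\|_1R^{-j}\le e$. Minkowski's inequality and $1/\sigma\le\sqrt r$ give
$$(\mathbb E_\circ R^k)^{1/k}\le1+r^{3/2}dM\sqrt k+dr^3\le2^{2r}.$$
Therefore
$$\mathbb E_\circ\sum_{j\le k}\|a_j\|_1\le e\,2^{4r^4}. \tag{10}$$

*Replacing the cells.* Let $\mathcal A$ be a set of non-revealing transcripts. Changing the law of $z_I$ from $P_{I,\omega}$ to $P_I$ changes its probability by
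$$\big|\mathbb E_\circ[\mathbf 1_{\mathcal A}\,(P_{I,\omega}-P_I)L_1]\big|\le2^{1-k}e^{r^3/2}+e\,2^{4r^4}\eta\le2^{-r^3},$$
by (9) and (10). This holds for all contents of the other cells. Replacing the cells one at a time gives
$$\operatorname{TV}(\mathcal Y_\omega,\mathcal Y)\le\mathcal Y(\text{revealing for }\omega)+N2^{-r^3}.$$
Average over $\omega$ and use (7). ∎

### A.3 The Main Theorems

**Proof of Theorem 4.1.**

*Realization.* We have
$$\mathbf 1[a\ne a']=\langle(1,e_a),(1,-e_{a'})\rangle,\qquad u\cdot w'-\kappa(u)=\langle(u,-\kappa(u)),(w',1)\rangle,$$
with real inner products. The Hamming distance is an inner product in dimension at most $2r$. Concatenation and tensor products thus write (4) as $\langle\Phi_\theta(x),\Psi(x'^+)\rangle$, with dimension and norms polynomial in $r$.

Let $R_0=\operatorname{poly}(r)$ exceed twice these norms. Pad each tower to norm $R_0$, using an extra coordinate on which the other tower vanishes. Then take $\tau=R_0^{-2}$.

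*Part (a).* With probability at least 0.99, the anchor's string vanishes on side $b$. The gallery contains another record with the same topic and tag with probability at most $2m/n^2=o(1)$. Excluding these two failures, every hard negative has logit $-b\tanh\theta$, and every other negative has logit at most $1-\Lambda$. The positive therefore wins if $b\theta>0$.

Conversely, the string always has a one on side $-b$. By typicality, at least 99% of anchors have the following property: a fresh record is a hard negative on side $-b$ with probability at least
$$\frac1J\,(1-n^{-2})\,\frac1{2Q}\,\frac1{8\sqrt n}\ge\frac{12}M. \tag{11}$$
If $b\theta\le0$, such a negative ties or beats the positive. The accuracy is then at most $0.01+(1-12/M)^{M-1}\le0.02$.

*Part (b).* Take $K=\lceil10^5(1+\sigma)\rceil$, $N=KM$, $C=4M$, and $\lambda=1$. By a Chernoff bound, all group sizes lie in $[M/2,2M]$ with probability $1-o(1)$. Condition on such an assignment. The groups are then independent. Each anchor's derivative $\gamma$ at zero has absolute value at most two, so clipping is inactive.

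By (11) and the estimates in part (a), with probability at least 0.97 an anchor has:

- $n_h\ge1$ hard negatives in its group, all on side $-b$;
- no other record of the same topic and tag in its group.

The positive and the hard negatives each have unnormalized softmax weight one. The remaining weights total at most $2Me^{-\Lambda}=2/M$. On this event,
$$-b\gamma\ge\frac{n_h-2/M}{n_h+1+2/M}\ge0.49 .$$
Otherwise $-b\gamma\ge-1$, since the positive's logit is constant. Hence $\mathbb E[-b\gamma]\ge0.4$.

It follows that $-bK\widetilde g$ has mean at least $0.4KM$ and variance at most $16M^2K+64M^2\sigma^2$. By Chebyshev's inequality, it is nonpositive with probability at most $100/K+400\sigma^2/K^2<0.002$.

*Part (c).* Choose $b$ and the keys independently and uniformly, and fix the schedule and coins. Join two records if they ever share a group. This graph has degree at most $SE\le J/16$. For each topic, define its cells to be the connected components induced by its records.

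A rooted tree with $r$ edges in this graph is specified by its root, one of at most $4^r$ plane shapes, and $r$ choices of neighbor. All its vertices have the same topic with probability $J^{-r}$. Thus
$$\Pr[\text{some cell has more than }r\text{ records}]\le N(4SE/J)^r\le2^{-r}. \tag{12}$$

Condition on all topics, tags, and types, outside the event in (12). No group meets two cells of the same topic. Lemma 3.2 supplies (5) with $\omega=A_i$, and the other topics are independent of $A_i$.

Apply Lemma 3.4 to each topic in turn. At a total cost of $J2^{2r-r^3}$, every cell receives its law $P_0$, which depends on neither $b$ nor the keys. Consequently, the joint law of the secrets and the output is within $2^{1-r}$ of a law under which they are independent. So $\Pr[b\hat\theta\le0]\ge1/2-2^{1-r}$.

By Lemma 3.3, all keys are typical with probability $1-o(1)$. Averaging gives the required $P\in\mathcal P$. ∎

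**Proof of Theorem 4.2.**

*Construction.* Each topic now has a key $A_i$ and a vector $b_i\in\{\pm1\}^\nu$. There are no tags. A record draws a uniform index $\iota\in[\nu]$ and generates $(i,j,u,w)$ as before, using the sign $b_{i,\iota}$. It also draws independent uniform subsets $X_1,\dots,X_{2r}\subseteq[\nu]$ and computes the label
$$\pi_k=\prod_{v\in X_k}b_{i,v},\qquad1\le k\le2r .$$
Set $x=(i,\iota,u,X)$ and $x^+=(i,j,w,\pi)$. The family $\mathcal P'$ requires typical keys and $b_i\ne(1,\dots,1)$ for all $i$. Uniform secrets satisfy this with probability $1-o(1)$.

The model has $J\nu\le M$ parameters. With $\vartheta_{i,v}=\tanh\theta_{i,v}$ and $\Lambda'=2\Lambda n^2$, its logit is
$$-\Lambda\operatorname{Ham}(i,i')+\chi(j')\vartheta_{i,\iota}-\Lambda\big(u\cdot w'-\kappa(u)\big)^2+\Lambda'\Big(\prod_{v}\vartheta_{i,v}^2\Big)\sum_{k=1}^{2r}\pi'_k\prod_{v\in X_k}\vartheta_{i,v}. \tag{13}$$
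The last term is another inner product of polynomial dimension and norm, so the preceding realization applies.

*Part (a).* Take $K=M^3$, $N=KM$, $C=4M$, and $\lambda=5r$. Condition on group sizes as before. The last term of (13) and its gradient vanish at zero. An anchor therefore contributes only to coordinate $(i,\iota)$. Its contribution $\gamma$ is the softmax average of $\chi(j')$ minus its own $\chi(j)$. Again $|\gamma|\le2$, and clipping is inactive.

Condition on $(i,\iota)$. By (11), with probability at least 0.97 some candidate has logit zero, and all such candidates lie on side $-b_{i,\iota}$. The other weights total at most $2/M$. Since $\mathbb E\chi(j)=0$, we obtain $\mathbb E[-b_{i,\iota}\gamma\mid i,\iota]\ge0.4$.

Thus each $-b_{i,\iota}K\widetilde g_{i,\iota}$ has mean at least $0.4N/(J\nu)\ge0.4K$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $16M^2K+64M^2\sigma^2\le80M^5$. Except with probability $Me^{-M/4000}$, all these quantities exceed $0.2K$. In that case $b_{i,\iota}\theta_{i,\iota}\ge r$ for every coordinate.

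The last term of (13) is then $\Lambda'\langle\pi,\pi'\rangle+o(1)$. Any label different from $\pi$ loses at least $2\Lambda'-o(1)$, while the other terms vary by at most $\Lambda'$. Labels are uniform on $\{\pm1\}^{2r}$, so the accuracy is at least $1-M2^{-2r}\ge0.99$.

*Part (b).* Choose all secrets uniformly. Consider at most $r$ records of one topic, with fixed indices and types. Let $P_0'$ draw their vectors from $P_0$, and their subsets and labels independently and uniformly. We check (5) for $\omega=(A_i,b_i)$ in two steps.

First fix $b_i$. Lemma 3.2, applied to the test averaged over the subsets, replaces the law of the vectors by $P_0$. The mean squared error is $2^{O(r^2)-\nu}$.

It remains to consider a bounded test of the subsets and labels. Two independent copies with the same $b_i$ involve at most $4r^2$ subsets. Their incidence vectors are linearly independent except with probability $2^{4r^2-\nu}$. When they are, the labels are uniform over the choice of $b_i$. The first two moments of the test's conditional mean are therefore within $2^{O(r^2)-\nu}$ of its uniform mean and the square of that mean. This proves (5).

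The argument for Theorem 4.1(c), now also conditioned on the indices, makes $\hat f$ independent of the secrets at a cost of $2^{1-r}$.

Except with probability $e^{-\Omega(r^4)}$, a fresh gallery contains at least $r-1$ negatives of the anchor's topic. Keep the anchor and the first $r-1$ of them. Apply (5) to the event that the positive strictly beats these negatives. Replacing their law by $P_0'$ changes its average probability by at most $2^{-7r^4}$.

After averaging over the independent types, the law under $P_0'$ is invariant under permutations of $x_1^+,\dots,x_r^+$. Indeed, such a permutation only permutes the types, the labels, and the columns of $W$ and $\Gamma$. The positive is therefore the strict winner with probability at most $1/r$.

The expected accuracy is thus at most $(1+o(1))/r$. Conditioning on membership in $\mathcal P'$ and averaging proves the claim. ∎

**Proof of Theorem 4.3.** All cells are singletons, so (12) is unnecessary. It suffices to re-prove Lemma 3.4.

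When replacing one record, also condition on the sampling coins of all other records. Each factor $\ell_t$ in (8) becomes $1-q+q\ell_t$. Since $\ell_t$ has conditional mean one, at $|\zeta|=2$ we have
$$\mathbb E_\circ|L_\zeta|^2\le\big(1+q^2(e^{1/\sigma^2}-1)\big)^T\le e^{r^3}.$$
This gives (9).

Multiplying the nonconstant coefficients of each factor by $q$ preserves the bound $\sum_j\|a_j\|_1R^{-j}\le e$. Each cell has $dT\le2^r$ variables, and $\sigma\ge1/r$ gives
$$(\mathbb E_\circ R^k)^{1/k}\le1+dT\big(r\sqrt k+r^2\big)\le2^{2r}.$$
Hence (7) and (10) also hold, and the rest of the proof is unchanged. ∎

**Proof of Theorem 4.4.** Put
$$k=\lceil100M/S\rceil,\qquad\ell=\lfloor(S-1)/k\rfloor,\qquad D=\lceil(M-1)/\ell\rceil .$$
The range of $S$ gives $\ell\ge S/(2k)$ and $100\le k\le D\le3kM/S$.

For an anchor record, let $p$ be the probability that its positive beats one fresh negative, and let $v=p^\ell$. The accuracy is $\mathbb Ep^{M-1}$, and
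$$0\le p^{M-1}-v^D\le v^{D-1}(1-v)\le1/D\le0.01 .$$

Let $Y$ be a sum of $D$ independent signs, and let $T_j$ be the Chebyshev polynomials. Their recurrence gives $v^D=\mathbb E\,T_{|Y|}(v)$. It also shows that the absolute coefficients of $T_j$ sum to at most $3^j$. Discarding the terms with $|Y|>k$ leaves a polynomial $\sum_{j\le k}\rho_jv^j$ with $\sum_j|\rho_j|\le3^k$. Its error on $[0,1]$ is at most
$$2e^{-k^2/(2D)}\le2e^{-100/6}.$$

Form disjoint groups, each with one anchor and $k$ blocks of $\ell$ negatives. Let $V_j$ indicate that the positive beats every negative in the first $j$ blocks, with $V_0=1$. Given the anchor, $\mathbb EV_j=v^j$. Each group contributes
$$h=3^{-k}\sum_{j\le k}\rho_jV_j\in[-1,1].$$
With $K$ groups, the estimate $3^ky_1/K$ has bias below 0.02 and standard deviation at most $3^k(K^{-1/2}+2\sigma/K)$. Taking $K=O(9^k(1+\sigma))$ and applying Chebyshev's inequality completes the proof. ∎
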